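\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsthm, natbib}
\usepackage{hyperref}
\usepackage{fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ul}{\underline{u}}
\newcommand{\uh}{\overline{u}}

\title{Preference Learning in School Choice:\\ Conditions for the Optimality of the Boston Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{lee} shows that the Boston mechanism allocates seats more efficiently than Deferred Acceptance (DA) in a three-school market where a continuum of rationally inattentive students learn their uniformly distributed values for one school. We prove that, if the two desirable schools fill in its first round, the Boston mechanism maximizes welfare net of information costs among \emph{all} anonymous mechanisms with finitely many reports and no individual feedback before learning. With equal capacities, the first-round condition holds at every information cost. The result extends to a class of nonincreasing log-concave priors, and to any number of additional schools of known value that also fill in the first round. With three schools, we also rank Boston weakly above DA, in both allocation and net welfare, for all capacities and every bounded nonnegative prior.
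\end{abstract}

\section{Introduction}

Since \citet{as}, much of the debate on school choice has concerned two mechanisms. The Deferred-Acceptance (DA) mechanism makes it safe to rank a popular school first. The Boston mechanism makes it risky, because other schools fill while the application is pending. This risk can be useful, as it reserves popular seats for the students who want them most \citep{miralles09, acy}.

Families, however, must work to find out what they want. \citet{lee} studies this effort in a market with a continuum of students and three schools. Schools $a$ and $b$ are worth $1$ and $0$. The value of school $s$ is uniform on $[v,v+1]$, and each student learns about her own value at a cost proportional to mutual information. Lee's main result (Proposition 2 and Corollary 2 there) applies when the DA equilibrium is interior and $s$ is the more competitive school. It says that the values of the students placed at $s$ are higher under Boston than under DA, in the sense of first-order dominance.

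That comparison leaves out the cost of learning, and it involves only two mechanisms. A district could offer any number of lotteries over schools, so that students can express how strongly they prefer $s$. Such a menu would change both what students learn and how their information is used. We ask whether any menu improves on Boston once the cost of learning is counted.

First, we complete the comparison with DA. For every bounded nonnegative prior, all capacities, and every positive marginal cost of information, each of the two mechanisms has a unique equilibrium in the three-school market. Boston is weakly better both in Lee's sense and in net welfare, and we determine exactly when it is strictly better (Propositions \ref{prop:eq} and \ref{prop:da}). For general convex costs, each DA equilibrium is weakly worse in net welfare than some Boston equilibrium, provided that $s$ is the more competitive school in all DA equilibria (Proposition \ref{prop:convex}).

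Our main result replaces DA with an arbitrary mechanism. Suppose that the prior is uniform and that $s$ and $a$ both fill in the first round of the Boston equilibrium. Then no anonymous mechanism with finitely many reports has an equilibrium with higher net welfare, and any equilibrium that ties with Boston reproduces its outcome (Proposition \ref{prop:main}). In Lee's model, the first-round condition holds for every $v$ and every information cost if no school is larger than $b$. This includes Lee's leading example of equal capacities (Corollary \ref{cor:lee}). The result also holds for nonincreasing log-concave densities whose support is not too wide, and with any number of schools of known value if all schools but $b$ fill in the first round (Corollary \ref{cor:many}).

The difficulty is that a menu determines the distribution of the beliefs it screens. Adding a lottery changes the posterior beliefs behind all the others, so the usual virtual-value argument has no fixed type distribution to work with. We instead examine the designer's first-order conditions. An intermediate lottery can be part of an optimal menu only if the shadow value of seats at $a$ is high. The condition that locates the top lottery requires the same shadow value to be low. These requirements are incompatible, so an optimal menu has two lotteries. Among such menus, Boston's rewards learning the most.

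We keep two features of Lee's model throughout: only one school has an uncertain value, and students learn before they receive any individual feedback. Section \ref{sec:limits} shows that optimality can fail without the first-round condition, without a restriction on the prior, or under a different timing.

\subsection{Related Literature}

Besides \citet{lee}, the closest work is \citet{hm}. They assign agents who know their values to three kinds of positions. In their setting, when every agent must bear some risk of the lowest position, the Boston mechanism coincides with the pseudo-market of \citet{hz} and is optimal. Our main result is a counterpart of theirs for costly learning, and our first-round condition plays the role of their ``tough'' market. \citet{miralles12} and \citet{tokarski} also study welfare-maximizing mechanisms without transfers, and the latter characterizes when the pseudo-market is optimal. Information is exogenous in all three papers. We borrow from this literature the device of treating the probability of one object as a currency for buying another.

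\citet{chenhe} compare Boston and DA when students pay to learn their ordinal and cardinal preferences, and find no unambiguous welfare ranking in their general environment. \citet{bc} study rational inattention under DA. \citet{artemov}, \citet{noda}, and \citet{ap} examine how the disclosure of priorities or feasible sets affects learning within a given mechanism. With monetary transfers, \citet{mensch} and \citet{mr} study a seller who screens a buyer with flexible learning, and the latter obtain small optimal menus when learning costs are steep. Our description of optimal learning comes from \citet{mm} and \citet{cdl}.

\section{Model}

There is a unit mass of students and three schools $s$, $a$, $b$, with positive capacities $\lambda_s+\lambda_a+\lambda_b=1$. Attending $a$ pays $1$, attending $b$ pays $0$, and attending $s$ pays $u$. The value $u$ is drawn independently across students from a nondegenerate distribution $F$. Let $[\ul,\uh]$ be the smallest interval containing its support, and assume $0\le\ul<\uh<\infty$. By \emph{Lee's model} we mean the case in which $F$ is uniform on $[v,v+1]$ with $v\in(0,1)$.

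\subsection{Matching mechanisms}

A \emph{mechanism} has a finite set of reports. It gives each student a lottery over schools that depends only on her report and on the distribution of reports, and it respects capacities. No student affects that distribution. Each therefore faces a \emph{menu} of pairs $(x_i,y_i)$, the probabilities of $s$ and of $a$ after report $i$. If a fraction $p_i$ sends report $i$, then $\sum_i p_ix_i=\lambda_s$ and $\sum_i p_iy_i=\lambda_a$.

In the Boston and DA mechanisms, the reports are the lists $sab$ and $asb$, and ties are broken by a single lottery that students do not observe. Acceptances are final in each round of Boston and tentative in DA. Let $r$ be the fraction reporting $sab$. The two lotteries can be written as
\begin{equation}\label{eq:menu}
sab:\ (\lambda_s+z_1,\ \lambda_a-tz_1),\qquad asb:\ (\lambda_s-z_0,\ \lambda_a+tz_0).
\end{equation}
We call $z=(z_0,z_1)$ the \emph{stakes} and $t$ the \emph{price}, and we write $d=z_0+z_1$. Then $r=z_0/d$, and the payoff from $sab$ exceeds that from $asb$ by $d(u-t)$. Table \ref{tab} restates the assignments in Tables 1 and 2 of \citet{lee} in these terms.

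\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|ccc}
 & $z_0$ & $z_1$ & $t$\\ \hline
Boston & $\min\{\lambda_s,\ (1-\lambda_s)\frac{r}{1-r}\}$ & $\min\{1-\lambda_s,\ \lambda_s\frac{1-r}{r}\}$ & $\frac{\lambda_a\bar r}{\lambda_s(1-\bar r)}$\\
DA & $\min\{\lambda_s,\ \lambda_a\frac{r}{1-r}\}$ & $\min\{\lambda_a,\ \lambda_s\frac{1-r}{r}\}$ & $1$
\end{tabular}
\caption{Stakes and prices for $r\in[0,1]$, where $\bar r$ is the point of $[\lambda_s,1-\lambda_a]$ nearest to $r$.}
\label{tab}
\end{table}

At $\hat r\equiv\lambda_s/(\lambda_s+\lambda_a)\in(\lambda_s,1-\lambda_a)$, both mechanisms have stakes $(\lambda_s,\lambda_a)$ and price $1$. School $s$ is the more competitive one when $r\ge\hat r$. Both $s$ and $a$ fill in Boston's first round exactly when $\lambda_s\le r\le1-\lambda_a$. In that case $z_0=\lambda_s$ and $tz_1=\lambda_a$.

\subsection{Information acquisition}

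A strategy $m$ gives the probability $m_i(u)$ of sending report $i$ when the value is $u$. With $p_i=\E[m_i]$, its mutual information is $I(m)=\sum_i\E[m_i\ln(m_i/p_i)]$, which is convex in $m$. Given a marginal cost $\mu>0$, a student maximizes
\[
\sum_i\E[m_i(u)(x_iu+y_i)]-\mu I(m).
\]
By \citet{mm} and \citet{cdl}, $m$ is a best response if and only if, almost surely,
\begin{equation}\label{eq:logit}
m_i(u)=\frac{p_ie^{(x_iu+y_i)/\mu}}{\sum_jp_je^{(x_ju+y_j)/\mu}},
\end{equation}
where $p$ maximizes the concave function $\E\ln\sum_jp_je^{(x_ju+y_j)/\mu}$ over probability vectors. Such a $p$ satisfies $p_i=\E[m_i]$.\footnote{The argument does not need finitely many states. The quantity $I(m)$ is the minimum of $\sum_i\E[m_i\ln(m_i/p_i)]$ over all probability vectors $p$, so one may maximize first over $m$, state by state, and then over $p$.} We use \eqref{eq:logit} to define $m$ on all of $[\ul,\uh]$.

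An \emph{equilibrium} is a strategy that is a best response to the menu it generates when everyone uses it. Its \emph{allocation} is $g(u)=\sum_im_i(u)x_i$, the probability that a student with value $u$ attends $s$. Its \emph{net welfare} is the student's expected payoff,
\[
W=\lambda_a+\lambda_s\E[u]+G,\qquad\text{where}\quad G\equiv\Cov(u,g(u))-\mu I(m).
\]
Thus $G$ is the \emph{gain} over a random assignment. Superscripts $B$ and $D$ refer to equilibria of Boston and DA.

\section{Equilibrium Analysis}

\subsection{A benchmark case of two reports}

Take any stakes $z_0,z_1\ge0$ with $d>0$ and any price $t$. Let $m(u)$ denote the probability of the report with the higher chance of $s$. We call $(z,t,m)$ a \emph{two-report outcome} if $m$ is a best response to the payoff difference $d(u-t)$ and $\E[m]=r\equiv z_0/d$. Its gain is $G=d\Cov(u,m)-\mu I(m)$.

\begin{lemma}\label{lem:price}
The equation
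\begin{equation}\label{eq:T}
\E\left[\frac{e^{d(u-T)/\mu}-1}{z_1+z_0e^{d(u-T)/\mu}}\right]=0
\end{equation}
has a unique solution $T=T(z_0,z_1)$, which lies in $(\ul,\uh)$. It is continuous, strictly decreasing in $z_0$, and strictly increasing in $z_1$. The best response to $(z,t)$ is unique. It forms a two-report outcome if and only if $t=T$ when $0<r<1$, $t\le T$ when $r=1$, and $t\ge T$ when $r=0$.
\end{lemma}

An outcome with two positive stakes has $G>0$. Indeed, its strategy is not constant by \eqref{eq:logit}, so it is strictly better than the constant strategy with the same mean. More generally, larger stakes yield a larger gain.

\begin{lemma}\label{lem:stakes}
Let $(z,t,m)$ and $(\tilde z,\tilde t,\tilde m)$ be two-report outcomes with $z_0\le\tilde z_0$ and $z_1\le\tilde z_1$.
\begin{enumerate}
\item $\tilde G\ge G+(1-d/\tilde d)\,\mu I(m)$. This remains true if $\mu I$ is replaced throughout by any convex cost that vanishes on constant strategies.
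\item If $\tilde z\ne z$ and $\tilde z_0,\tilde z_1>0$, then $\tilde G>G$, and $\tilde d\tilde m-\tilde z_0$ crosses $dm-z_0$ exactly once, from below.
\end{enumerate}
\end{lemma}

\begin{proof}
Among strategies with mean $\tilde r$, the payoff from the second menu is $\tilde d\Cov(u,\cdot)-\mu I(\cdot)$ plus a constant. The strategy $(dm+\tilde z_0-z_0)/\tilde d$ has mean $\tilde r$. It is a mixture of $m$, with weight $d/\tilde d$, and a constant strategy. By convexity, $\tilde G\ge d\Cov(u,m)-(d/\tilde d)\mu I(m)$, which is Part 1.

In Part 2 we have $d<\tilde d$. If $I(m)>0$, then Part 1 gives $\tilde G>G$. If $I(m)=0$, then $G=0<\tilde G$. Next, let $h=dm-z_0$. By \eqref{eq:logit}, $\mu h'=(h+z_0)(z_1-h)$, and both factors are nonnegative. The same equation holds for $\tilde h$, with both factors positive. Hence $\tilde h'>h'$ wherever $\tilde h=h$, so the functions meet at most once. They must meet, because both have mean zero.
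\end{proof}

The intuition is that a student facing larger stakes can reproduce her old chances of attending $s$ while consulting her old signal only part of the time. The price drops out of the comparison, because the seats at $a$ are shared out in full either way.

\subsection{Equilibrium under the Boston and DA mechanisms}

\begin{proposition}\label{prop:eq}
For every $F$, all capacities, and every $\mu>0$, the Boston and DA mechanisms each have a unique equilibrium. The differences $r^B-\hat r$ and $r^D-\hat r$ have the same sign. The stakes satisfy $z_0^B\ge z_0^D$ and $z_1^B\ge z_1^D$, and $z^B\ne z^D$ if $r^B\notin\{0,\hat r,1\}$.
\end{proposition}

\begin{proof}
In each row of Table \ref{tab}, $z_0$ and $t$ are nondecreasing in $r$ and $z_1$ is nonincreasing. At least one stake changes whenever $r$ does. By Lemma \ref{lem:price}, $T(z)-t$ is continuous and strictly decreasing in $r$. The unique equilibrium is at its zero, or at $r=1$ if it is always positive, or at $r=0$ if it is always negative. Both $r^B-\hat r$ and $r^D-\hat r$ have the sign of $T(\lambda_s,\lambda_a)-1$. If this number is zero, the equilibria coincide.

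Suppose it is positive. On $(\hat r,1]$ both mechanisms have stakes $(\lambda_s,\lambda_s(1-r)/r)$, and Boston has the strictly higher price. Hence $r^B\le r^D$, strictly unless $r^B=1$, and the claims follow.

Suppose it is negative. Then $z_1^B>\lambda_a=z_1^D$. If $z_0^B<z_0^D$, the DA equilibrium would be interior, and $T(z^B)>T(z^D)=1>t^B$. This contradicts Lemma \ref{lem:price}, since $r^B<1$.
\end{proof}

\subsection{The DA mechanism's welfare loss}

The next result contains Lee's comparison. It removes the assumptions of a uniform prior, an interior equilibrium, and $r^D>\hat r$, and it adds the cost of information.

\begin{proposition}\label{prop:da}
Take any $F$, any capacities, and any $\mu>0$. If $r^B\in\{0,\hat r,1\}$, the two mechanisms have the same allocation and net welfare. Otherwise $W^B>W^D$, the allocation $g^B$ crosses $g^D$ exactly once from below, and
\[
\int_{[\ul,u']}g^D\,dF>\int_{[\ul,u']}g^B\,dF\qquad\text{whenever }0<F(u')<1.
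\]
\end{proposition}

\begin{proof}
If $r^B=\hat r$, the equilibria coincide. If $r^B\in\{0,1\}$, one Boston stake is zero, and hence so is one DA stake. Nobody learns in either mechanism. In all other cases Part 2 of Lemma \ref{lem:stakes} applies, with $g=\lambda_s+dm-z_0$. The integral inequality follows from single crossing and $\E[g^B]=\E[g^D]$.
\end{proof}

With other information costs there may be several equilibria, and we obtain a weaker ranking.

\begin{proposition}\label{prop:convex}
Replace $\mu I$ by a nonnegative convex cost that is continuous in $L^2(F)$ and vanishes on constant strategies. Suppose that every DA equilibrium has $r\ge\hat r$. Then, for each DA equilibrium, there is a Boston equilibrium with $\hat r\le r^B\le r^D$ and $W^B\ge W^D$.
\end{proposition}

\subsection{The Boston mechanism's optimality}

We return to the cost $\mu I$ and allow any mechanism. We assume that the prior satisfies one of two conditions.
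\begin{itemize}
\item[(U)] $F$ is uniform.
\item[(L)] $F$ has a nonincreasing log-concave density on $[\ul,\uh]$, and $\E[\min\{u,\E[u]\}]\ge\uh-\ul$.
\end{itemize}
Lee's model satisfies (U). The inequality in (L) holds, for example, whenever $\uh\le2\ul$.

\begin{proposition}[Main result]\label{prop:main}
Assume (U) or (L), let $\mu>0$, and suppose that $\lambda_s\le r^B\le1-\lambda_a$. Then every equilibrium of every mechanism has $W\le W^B$. Equality holds only if students use exactly the two lotteries of the Boston equilibrium, with the same probabilities conditional on $u$.
\end{proposition}

To prove this, consider the following \emph{relaxed problem} for $n\ge2$. Choose a menu of at most $n$ pairs and a best response to it, so as to maximize $G$ subject to
\begin{equation}\label{eq:relaxed}
x_i\ge0,\qquad y_i\ge0,\qquad\sum_ip_ix_i\le\lambda_s,\qquad\sum_ip_iy_i\le\lambda_a.
\end{equation}
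This problem allows empty seats and ignores the requirement $x_i+y_i\le1$. The central step, proved in the Appendix, is the following.

\begin{lemma}\label{lem:two}
Assume (U) or (L). For all positive numbers $\lambda_s,\lambda_a,\mu$ and every $n\ge2$, the relaxed problem has a solution. In every solution, at most two distinct pairs are chosen with positive probability.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Every equilibrium of a mechanism with at most $n$ reports is feasible in the relaxed problem. It suffices to show that the Boston outcome is the only solution. By the first-round condition and Lemma \ref{lem:price},
\begin{equation}\label{eq:boston}
z_0^B=\lambda_s,\qquad z_1^B\,T(\lambda_s,z_1^B)=\lambda_a.
\end{equation}
A solution has $G\ge G^B>0$. By Lemma \ref{lem:two}, it uses exactly two pairs $(x_0,y_0)$ and $(x_1,y_1)$, with $x_0<x_1$. It is a two-report outcome with positive stakes $z_0=\sum_ip_ix_i-x_0$ and $z_1=x_1-\sum_ip_ix_i$. Its price $(y_0-y_1)/(x_1-x_0)$ therefore equals $T(z)$, and \eqref{eq:relaxed} gives
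\[
z_0\le\lambda_s,\qquad z_1T(z_0,z_1)=\sum_ip_iy_i-y_1\le\lambda_a.
\]
Since $T$ is positive, decreasing in $z_0$, and increasing in $z_1$, comparison with \eqref{eq:boston} yields $z_1\le z_1^B$. If $z\ne z^B$, Lemma \ref{lem:stakes} would give $G<G^B$. Hence $z=z^B$. This forces $x_0=y_1=0$ and makes both capacity constraints bind, so the pairs are Boston's. The best response to them is unique.
\end{proof}

In Lee's model, the first-round condition follows from simple restrictions on capacities.

\begin{corollary}\label{cor:lee}
In Lee's model, the conclusion of Proposition \ref{prop:main} holds in each of the following cases:
\begin{enumerate}
\item $\lambda_b\ge\max\{\lambda_s,\lambda_a\}$, with any $v\in(0,1)$ and any $\mu>0$;
\item $r^D>\hat r$, as Lee assumes, and $\lambda_b\ge v\lambda_s$.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases $\lambda_b\ge v\lambda_s$. If $r^B>1-\lambda_a$, then $t^B=1+\lambda_b/\lambda_s\ge\uh>T(z^B)$, contrary to Lemma \ref{lem:price}. In Case 2, $r^B>\hat r>\lambda_s$ by Proposition \ref{prop:eq}. In Case 1, suppose $r^B<\lambda_s$. Then $r^B<1/2$, so $z_0^B<z_1^B$. By the symmetry of the prior in \eqref{eq:T}, $T(z^B)>T(z_1^B,z_1^B)=v+1/2$. But $t^B=\lambda_a/(\lambda_a+\lambda_b)\le1/2$, again contrary to Lemma \ref{lem:price}.
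\end{proof}

Because Lemma \ref{lem:two} allows any number of reports, it also applies to larger markets. Replace school $a$ by schools $a_1,\dots,a_K$ with common known values $u_k>0$ and capacities $\lambda_k>0$, keeping total capacity at one. Let $w=\sum_k\lambda_ku_k$, and let students submit any rank-order list.

\begin{corollary}\label{cor:many}
Assume (U) or (L), and let $\mu>0$. In the larger market, any Boston equilibrium in which all schools but $b$ fill in the first round maximizes net welfare among all equilibria of all mechanisms, DA included. Such an equilibrium exists if $w+\lambda_s\uh\le\min\{\ul,u_1,\dots,u_K\}$.
\end{corollary}

\subsection{The role of the assumptions}\label{sec:limits}

Three examples mark the limits of Proposition \ref{prop:main}. In the first two, we turn a menu into a mechanism by adding to all its pairs the common vector that makes average demand equal capacity. This does not affect incentives. If the results are not lotteries, the mechanism assigns seats at random.

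The first-round condition cannot be dropped. In Lee's model, let $v+1/2>1+\lambda_b/\lambda_s$. As $\mu\to\infty$, $T(\lambda_s,0)=-(\mu/\lambda_s)\ln\E[e^{-\lambda_su/\mu}]$ tends to $v+1/2$. For large $\mu$ we therefore have $r^B=1$ and $G^B=0$. The menu \eqref{eq:menu} with small equal stakes and price $v+1/2$ is feasible and has $G>0$.

Some restriction on the prior is also needed. Let $u$ equal $0$, $2$, $6$ with probabilities $1/2$, $1/4$, $1/4$, and let $\lambda_s=0.1$ and $\lambda_a=0.18$. Boston's price at $r=1/2$ is $1.8$, which lies strictly between $0$ and $2$. As $\mu\to0$, it follows that $r^B\to1/2$ and $\E[ug^B]\to0.40$. Now offer $(0.01,0.24)$, $(0.14,0.23)$, and $(0.24,0.01)$. The three values strictly prefer the first, second, and third pair, respectively. These choices clear the market and give $\E[ug]=0.43$. Information costs and the market-clearing adjustment vanish as $\mu\to0$, so this mechanism beats Boston for small $\mu$.

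Finally, timing matters. In Lee's model with $v=1/2$ and equal capacities, $r^B=1/2$ and $G^B=\frac23\Cov(u,m^B)-\mu I(m^B)$. Suppose that a random third of the students are told, before learning, that they will attend $b$, while the rest choose freely between $s$ and $a$. The market clears by symmetry, and the gain is at least $\frac23[\Cov(u,m^B)-\mu I(m^B)]>G^B$. This is the benefit of early disclosure studied by \citet{artemov} and \citet{ap}.

\section{Conclusion}

In the three-school market with mutual information costs, the Boston mechanism is never worse than DA in allocation or in net welfare, whatever the bounded nonnegative prior. Under (U) or (L), if the desirable schools fill in the first round, it is the best anonymous mechanism that gives no feedback before learning. A finer language for reporting preferences then adds nothing.

We have not settled whether optimality holds for all log-concave priors. Nor have we settled it in the part of Lee's interior range where $r^B>1-\lambda_a$, which can arise only if $\lambda_b<v\lambda_s$. In those cases we prove only the comparison with DA.

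\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:price}}

Let $H(t)$ be the left-hand side of \eqref{eq:T} with $t$ in place of $T$. It is jointly continuous in $(z,t)$, strictly decreasing in $t$, positive at $\ul$, and negative at $\uh$. Thus $T$ exists, is unique, and is continuous.

The function $p\mapsto\E\ln(1-p+pe^{d(u-t)/\mu})$ is strictly concave on $[0,1]$, and its derivative at $p=r$ is $d\cdot H(t)$. Together with \eqref{eq:logit}, this proves the statements about best responses.

For monotonicity, write $\theta=(u-t)/\mu$. The integrand of $H$ equals
\[
\frac{k}{1+z_0k},\qquad\text{where}\quad k=\frac{e^{d\theta}-1}{d}\quad\text{and}\quad1+z_0k>0.
\]
For $\theta\ne0$, the function $e^{d\theta}$ is strictly convex in $d$, so $k$ is strictly increasing in $d$. Hence $H$, and therefore $T$, is strictly increasing in $z_1$. Replacing $(z_0,z_1,\theta)$ by $(z_1,z_0,-\theta)$ reverses the sign of the integrand. Hence $H$ and $T$ are strictly decreasing in $z_0$. \qed

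\subsection{Proof of Proposition \ref{prop:convex}}

The set of strategies is convex and weakly compact in $L^2(F)$. The cost is convex and continuous, and thus weakly lower semicontinuous. For mechanism $\Gamma\in\{B,D\}$, let $R^\Gamma(r)$ be the set of means of best responses at $r$. Stakes and prices are continuous in $r$, so $R^\Gamma$ has a closed graph and its values are nonempty intervals. By the intermediate value theorem for such correspondences, if $r'\le r''$, $\max R^\Gamma(r')\ge r'$, and $\min R^\Gamma(r'')\le r''$, then there is an equilibrium in $[r',r'']$.

If $\max R^D(\hat r)<\hat r$, DA would have an equilibrium in $[0,\hat r)$. Therefore $\max R^B(\hat r)=\max R^D(\hat r)\ge\hat r$.

Take a DA equilibrium. If $r^D=\hat r$, it is also a Boston equilibrium. Otherwise, at $r^D$ the mechanisms have the same stakes and Boston has a strictly higher price. Adding the two optimality inequalities shows that every Boston best response there has mean at most $r^D$. Boston thus has an equilibrium with $r^B\in[\hat r,r^D]$. Its stakes are at least those of the DA equilibrium, and Part 1 of Lemma \ref{lem:stakes} applies. \qed

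\subsection{Proof of Lemma \ref{lem:two}}

Let $L=\uh-\ul$. Measure $u$ in units of $L$, each $x_i$ in units of $\mu/L$, and each $y_i$ and all payoffs in units of $\mu$. This preserves (U), (L), and the form of the relaxed problem. We may therefore assume $\mu=1$ and $\uh-\ul=1$. Let $f$ be the density of $F$. Under either condition it is nonincreasing and log-concave, and it is absolutely continuous once extended continuously to the endpoints.

\subsubsection{A change of variables}

For weights $\rho_i\ge0$, not all zero, and points $0\le x_i\le q$, define
\[
Z(u)=\sum_i\rho_ie^{x_iu},\qquad\kappa(x)=\ln\E\left[\frac{e^{xu}}{Z(u)}\right],\qquad\ell_x(u)=\frac{e^{xu-\kappa(x)}}{Z(u)}.
\]
Write $\E_x[h]=\E[\ell_xh]$, and let $\Cov_x$ be the corresponding covariance. Then $\frac{\partial}{\partial x}\E_x[h]=\Cov_x(u,h)$, $\kappa'(x)=\E_x[u]>0$, and $\kappa''>0$. Set
\[
m_i(u)=\frac{\rho_ie^{x_iu}}{Z(u)},\qquad p_i=\E[m_i]=\rho_ie^{\kappa(x_i)},
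\]
so that $m_i=p_i\ell_{x_i}$. For a function $\psi$ of $x$, write $\bar\psi(u)=\sum_im_i(u)\psi(x_i)$. Finally, let
\[
A=\sum_ip_ix_i,\qquad V=\sum_ip_i\kappa(x_i)+\E\ln Z,\qquad S=\kappa(q)+\E\ln Z.
\]
These three quantities do not change when $\rho$ is multiplied by a constant. Since $I(m)=\sum_i\E[m_i\ln\ell_{x_i}]$, we have $V=\E[ug]-I(m)$.

The relaxed problem is equivalent to
\begin{equation}\label{eq:program}
\max_{\rho,x,q}\ V-A\,\E[u]\qquad\text{subject to}\qquad A\le\lambda_s,\quad S-V\le\lambda_a.
\end{equation}
To see this, take a feasible menu and best response, and delete the unused pairs. Put $\rho_i=p_ie^{y_i}$ and $q=\max_ix_i$. By \eqref{eq:logit}, $y_i=-\kappa(x_i)$, so $S-V=\sum_ip_iy_i-\min_iy_i\le\lambda_a$. In particular, used pairs with the same $x_i$ coincide. Conversely, take a feasible point of \eqref{eq:program} and put $y_i=\kappa(q)-\kappa(x_i)\ge0$. Then \eqref{eq:logit} holds, and all partial derivatives of the concave function following it equal $1$. So $m$ is a best response, and $\sum_ip_iy_i=S-V$. Both maps preserve the objective.

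By Jensen's inequality, $q\,\E[u]\le S\le\lambda_a+V\le\lambda_a+\uh\lambda_s$ at any feasible point. With $\sum_i\rho_i=1$, the feasible set is therefore compact. It contains the points with $q=0$, so a solution exists.

Suppose, for a contradiction, that some solution uses at least three distinct points. Delete zero weights, merge equal points, and take $q=\max_ix_i$. Subtracting $\min_ix_i$ from all points leaves $m$, the objective, and $S-V$ unchanged, and weakly lowers $A$. We may thus assume that the points are
\[
0<x_*<\dots<q,
\]
with $0$ the smallest and $x_*$ the second smallest. Write $\rho_q$, $m_q$, $p_q$ for the quantities attached to the top point, and let $\hat u=\E_q[u]$.

Scale $\rho$ so that $\kappa(0)=0$, and define
\[
\tau(x)=\frac{\kappa(x)}{x},\qquad\phi(x)=x\tau(q)-\kappa(x),\qquad\sigma(x)=x-\E_x[g].
\]
Strict convexity of $\kappa$ gives $\tau'>0$ on $(0,q]$ and $\phi\ge0$ on $[0,q]$, with $\phi(0)=\phi(q)=0$. Since $g=Z'/Z$, we have $\partial_u\ell_x=(x-g)\ell_x$, and so $\sigma(x)=\E[\partial_u\ell_x]$. Since $g<q$, the function $\ell_q$ is strictly increasing and $\sigma(q)>0$.

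\subsubsection{The first-order conditions}

\begin{claim}\label{cl:foc}
There exist $\eta\ge0$ and $c\ge0$ such that the functions
\[
\Phi=\bar\phi+\eta(m_q-p_q),\qquad\Lambda(x)=\E_x[\Phi]-\phi(x)-c\,\sigma(x)
\]
satisfy $\Lambda(x_i)=0$ for every $i$ and $\Lambda'(q)=\eta\hat u$.
\end{claim}

\begin{proof}
We vary the weights and the location of the top point, keeping $q$ equal to that location. These variables can move in both directions. Denote derivatives along a variation by dots, and let $\zeta=\dot Z/Z$. At a fixed $x$, the derivative of $\kappa(x)$ is $-\E_x[\zeta]$. Because $\sum_ip_i\E_{x_i}[\zeta]=\E[\zeta]$, we obtain
\[
\dot V=\sum_i\dot p_i\kappa(x_i)+p_q\kappa'(q)\dot q,\qquad\dot S=\hat u\dot q+\E[\zeta]-\E_q[\zeta].
\]
Fix a number $\xi$ and let $\psi(x)=\kappa(x)-\xi x$. We use two kinds of variation.

First, increase $\rho_i$ at the rate $e^{-\kappa(x_i)}$. Then $\zeta=\ell_{x_i}$ and $\dot m_j=\zeta(\mathbf 1_{j=i}-m_j)$. Hence
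\begin{equation}\label{eq:var1}
\dot A=\sigma(x_i),\qquad\dot V-\xi\dot A=\psi(x_i)-\E_{x_i}[\bar\psi],\qquad\dot S=1-\E_{x_i}[\ell_q].
\end{equation}
Second, take $\dot q=1$ and $\dot\rho_q=-\hat u\rho_q$. Then $\zeta=p_q\ell_q(u-\hat u)$, which has mean zero, and $\dot m_j=\zeta(\mathbf 1_{x_j=q}-m_j)$. Hence
\begin{equation}\label{eq:var2}
\dot V-\xi\dot A=p_q\bigl[\psi'(q)-\Cov_q(u,\bar\psi)\bigr],\qquad\dot S=\hat u-p_q\Cov_q(u,\ell_q).
\end{equation}

By the Fritz John conditions, there are $\nu_0,\nu_1,\nu_2\ge0$, not all zero, such that $\nu_0(V-A\,\E[u])-\nu_1A-\nu_2(S-V)$ is stationary. If $\nu_0+\nu_2=0$, then $A$ is stationary, which contradicts \eqref{eq:var1} and $\sigma(q)>0$. Dividing by $\nu_0+\nu_2$, we find that $V-\xi A-\beta S$ is stationary for some $\xi$ and some $\beta\ge0$.

Put $\eta=\beta/p_q$ and $c=\xi-\tau(q)$. Then $\psi(x)=-\phi(x)-cx$, and
\[
\Lambda(x)=\psi(x)-\E_x[\bar\psi]+\beta(\E_x[\ell_q]-1).
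\]
Thus \eqref{eq:var1} gives $\Lambda(x_i)=0$, and \eqref{eq:var2} gives $p_q\Lambda'(q)=\beta\hat u$. Last, $\Lambda(q)=0$ reads $c\,\sigma(q)=\E_q[\bar\phi]+\beta(\E[\ell_q^2]-1)$. The right-hand side is nonnegative, so $c\ge0$.
\end{proof}

\subsubsection{Two bounds on the multiplier}

Define
\[
D=q[\tau(q)-\tau(x_*)]>0,\qquad\delta=q\tau'(q)>0,\qquad\varepsilon=\frac1{\ell_q(\uh)}\in(0,1),\qquad N(x)=\frac{\ell_x(\uh)}{\ell_q(\uh)}.
\]
Note that $N>0$, $N(q)=1$, and $N'=(\uh-\kappa')N$. In particular, $0<N'\le N$.

Every positive point is at least $x_*$, so $\phi(x_i)\le Dx_i/q$ for every $i$. This holds with equality at $x_*$ and with slack $D$ at $q$. Therefore
\begin{equation}\label{eq:phibar}
0\le\bar\phi\le\frac Dq\,g-Dm_q\le D(1-m_q).
\end{equation}
The next two claims show that the presence of $x_*$ forces $\eta$ to be large relative to $\delta$.

\begin{claim}\label{cl:middle}
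$D\le\eta(1-\varepsilon)(1-N(x_*))$. In particular, $\eta>D>0$.
\end{claim}

\begin{proof}
Choose $\alpha_0$ and $\alpha_1$ so that
\[
\omega=\ell_{x_*}-\alpha_0\ell_0-\alpha_1\ell_q
\]
vanishes at $\ul$ and at $\uh$. In the variable $Y=e^{qu}$, the function $Z\omega$ is a positive multiple of the difference between $Y^{x_*/q}$ and one of its chords. This power is increasing and strictly concave, and it vanishes at zero. So the chord has positive slope and intercept, and lies below the power between its endpoints. Hence $\alpha_0,\alpha_1>0$ and $\omega\ge0$ on $[\ul,\uh]$.

Let $J=\sigma(x_*)-\alpha_0\sigma(0)-\alpha_1\sigma(q)$. Our two expressions for $\sigma$ give
\begin{equation}\label{eq:J}
J=x_*-\alpha_1q-\E[\omega g]\qquad\text{and}\qquad J=\int\omega'f\,du=-\int\omega f'\,du\ge0.
\end{equation}
By Claim \ref{cl:foc},
\[
0=\Lambda(x_*)-\alpha_0\Lambda(0)-\alpha_1\Lambda(q)=\E[\omega\Phi]-\phi(x_*)-cJ,
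\]
so $Dx_*/q=\phi(x_*)\le\E[\omega\Phi]$. Also, $m_q-p_q=m_q(1-1/\ell_q)\le(1-\varepsilon)m_q$. Let $M=\E[\omega m_q]\ge0$. Using \eqref{eq:phibar} and \eqref{eq:J}, we get
\[
\frac{Dx_*}{q}\le\frac Dq(x_*-\alpha_1q)-DM+\eta(1-\varepsilon)M,
\]
that is,
\begin{equation}\label{eq:D}
D\le\eta(1-\varepsilon)\frac{M}{\alpha_1+M}.
\end{equation}
The ratio $\ell_0/\ell_{x_*}$ is decreasing in $u$, and $\omega(\uh)=0$. Hence
\[
\alpha_1+M\le\alpha_1+\E[\omega]=\E_{x_*}\left[1-\alpha_0\frac{\ell_0}{\ell_{x_*}}\right]\le1-\alpha_0\frac{\ell_0(\uh)}{\ell_{x_*}(\uh)}=\frac{\alpha_1}{N(x_*)}.
\]
Thus $M/(\alpha_1+M)\le1-N(x_*)$, and \eqref{eq:D} gives the claim.
\end{proof}

\begin{claim}\label{cl:entropy}
$D\ge\delta\int_{x_*}^qN(x)\,dx$.
\end{claim}

\begin{proof}
We use the variational formula for entropy that is standard in concentration of measure (see \citealp{blm}). For a bounded positive random variable $Y$,
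\[
\E_0[Y\ln Y]-\E_0[Y]\ln\E_0[Y]=\min_{k>0}\E_0[Y\ln(Y/k)-Y+k],
\]
with the minimum at $k=\E_0[Y]$.

Let $U=u-\uh\le0$ and $Y=e^{xU}$, with $x>0$. Since $\E_0[e^{xu}]=e^{\kappa(x)}$, the left-hand side is $\E_0[Y](x\kappa'(x)-\kappa(x))=x^2\tau'(x)\E_0[Y]$. Since $\E_0[Y]\le1$, we may write $k=e^{x\theta}$ with $\theta\le0$. Dividing by $x^2$ gives
\[
\tau'(x)\,\E_0[e^{xU}]=\min_{\theta\le0}\E_0\left[\int_\theta^U(h-\theta)e^{xh}\,dh\right].
\]
Whether $U$ is above or below $\theta$, the inner expression is the integral of $|h-\theta|e^{xh}$ over an interval of nonpositive $h$. The right-hand side is therefore nonincreasing in $x$. For $0<x\le q$, it follows that
\[
\tau'(x)\ge\tau'(q)\frac{\E_0[e^{qU}]}{\E_0[e^{xU}]}=\tau'(q)N(x).
\]
Integrate over $[x_*,q]$ and multiply by $q$.
\end{proof}

The condition at the top point bounds $\eta$ from the other side.

\begin{claim}\label{cl:top}
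$\eta\,\E_q[\min\{u,\hat u\}]\le\delta$.
\end{claim}

\begin{proof}
Differentiating $\sigma(x)=\int f\,\partial_u\ell_x\,du$ and integrating by parts,
\[
\sigma'(q)=\int f\,\partial_u[(u-\hat u)\ell_q]\,du=\Bigl[(u-\hat u)f\ell_q\Bigr]_{\ul}^{\uh}+\Cov_q\left(u,-\frac{f'}{f}\right)\ge0.
\]
The boundary term is nonnegative because $\ul<\hat u<\uh$. The covariance is nonnegative because $-f'/f$ is nondecreasing.

By \eqref{eq:phibar} and $D<\eta$, the function $\bar\phi+\eta m_q$ takes values in $[0,\eta]$. It differs from $\Phi$ by a constant, so $\Cov_q(u,\Phi)\le\eta\,\E_q[(u-\hat u)^+]$. Since $-\phi'(q)=\kappa'(q)-\tau(q)=\delta$, Claim \ref{cl:foc} gives
\[
\eta\hat u=\Cov_q(u,\Phi)+\delta-c\,\sigma'(q)\le\eta\,\E_q[(u-\hat u)^+]+\delta.
\]
The claim follows from $\min\{u,\hat u\}=u-(u-\hat u)^+$.
\end{proof}

\subsubsection{The contradiction}

Combining Claims \ref{cl:middle}--\ref{cl:top} and dividing by $\eta>0$, we obtain
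\begin{equation}\label{eq:final}
\E_q[\min\{u,\hat u\}]\le(1-\varepsilon)R,\qquad\text{where}\quad R\equiv\frac{1-N(x_*)}{\int_{x_*}^qN(x)\,dx}.
\end{equation}
Here $R\le1$, because $N'\le N$. On the other hand, $\ell_q$ is increasing, so
\begin{equation}\label{eq:lower}
\E_q[\min\{u,\hat u\}]\ge\E[\min\{u,\E[u]\}].
\end{equation}
Under (L), the right-hand side of \eqref{eq:lower} is at least $1$. This contradicts \eqref{eq:final}.

Under (U), we sharpen both estimates. Under $\E_q$, the variable $X=\uh-u$ has density $h\mapsto\ell_q(\uh-h)$ on $[0,1]$. This density is decreasing and equals $1/\varepsilon$ at zero. It is log-concave, because $\ln Z$ is convex.

Since the density is decreasing, for $h>0$ we have
\[
N(q-h)=\frac1{\E_q[e^{hX}]}\ge N_0(h)\equiv\frac h{e^h-1}.
\]
With $h_*=q-x_*$, it follows that $R\le(1-N_0(h_*))/\int_0^{h_*}N_0$. This ratio is the average of $-N_0'/N_0$ over $[0,h_*]$ with weights $N_0$. The function $-N_0'/N_0$ is increasing, because $1/N_0$ is a moment generating function. The ratio therefore increases in $h_*$, and
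\[
R\le\left(\int_0^\infty\frac{h}{e^h-1}\,dh\right)^{-1}=\frac6{\pi^2}<0.61.
\]

Suppose $\varepsilon\ge1/2$. The right-hand side of \eqref{eq:final} is then below $0.305$. By \eqref{eq:lower}, the left-hand side is at least $\ul+3/8$, a contradiction.

Suppose $\varepsilon<1/2$. A log-concave density has a nondecreasing hazard rate, so $X$ exceeds $h$ with probability at most $e^{-h/\varepsilon}$. Hence $\E_q[X]\le\varepsilon$ and $\E_q[\max\{X,\varepsilon\}]\le(1+1/e)\varepsilon<1.37\varepsilon$. Since $\uh\ge1$,
\[
\E_q[\min\{u,\hat u\}]=\uh-\E_q\bigl[\max\{X,\E_q[X]\}\bigr]>1-1.37\varepsilon>0.61(1-\varepsilon),
\]
where the last step uses $0.76\varepsilon<0.39$. This again contradicts \eqref{eq:final}. No solution uses three or more distinct points. \qed

\subsection{Proof of Corollary \ref{cor:many}}

Let $y_i\ge0$ now denote the expected payoff that report $i$ yields from $a_1,\dots,a_K$. Every equilibrium has $\sum_ip_iy_i=w$ and $W=w+\lambda_s\E[u]+G$. It is therefore feasible in the relaxed problem with $w$ in place of $\lambda_a$.

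Consider a Boston equilibrium in which all schools but $b$ fill in the first round. Every student receives either her first choice or $b$. All lists headed by $s$ yield the same pair, with $y=0$. All other lists have $x=0$, so those in use yield the same $y$. Both groups have positive mass. By \eqref{eq:logit}, the choice within a group is independent of $u$ and costs nothing. The equilibrium is thus a two-report outcome that satisfies \eqref{eq:boston} with $w$ in place of $\lambda_a$. The proof of Proposition \ref{prop:main} uses no other property of the Boston mechanism.

For existence, note that $z_1T(\lambda_s,z_1)$ increases continuously from $0$ to $\infty$. Choose $z_1$ so that it equals $w$, and set
\[
t=T(\lambda_s,z_1),\qquad y=w+t\lambda_s=t(\lambda_s+z_1),\qquad r=\frac{t\lambda_s}{y},\qquad r_k=\frac{u_k\lambda_k}{y}.
\]
Then $r+\sum_kr_k=1$. The hypothesis gives $y\le\ul<t$ and $y\le u_k$, so $r\ge\lambda_s$ and $r_k\ge\lambda_k$. If fractions $r$ and $r_k$ rank $s$ and $a_k$ first, all these schools fill in the first round. A list then yields $(\lambda_s+z_1,0)$ if it is headed by $s$, $(0,y)$ if it is headed by some $a_k$, and $(0,0)$ if it is headed by $b$. The last pair is dominated, and the price between the first two is $t$. By Lemma \ref{lem:price}, a best response ranks $s$ first with average probability $\lambda_s/(\lambda_s+z_1)=r$. The remaining probability can be split among the $a_k$ in proportion to $r_k$, independently of $u$. This is the required equilibrium. \qed

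\end{document}
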